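# The Smoothed Size of the Split Closure of a Mixed Integer Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2001 Bockmayr and Eisenbrand showed that the Chvátal closure of a rational polyhedron has polynomial size in fixed dimension. Recently, Bhardwaj and Narayanan (2026) showed that this fails for the split closure, even for tetrahedra. By refining Vielma's lattice characterization of the split closure, we show that a small random translation restores polynomial size. Consider any system of $m$ inequalities in fixed dimension $n$ with $p$ integer variables and an integer matrix whose subdeterminants are bounded by $\Delta\ge2$. If the integer coordinates are translated by a uniform random vector from a cube of side $\sigma\le 1$, the expected number of inequalities needed to describe the split closure is $O(m^n(\sigma^{-1}\log\Delta)^{p-1})$. The exponents of $\log\Delta$ and of $\sigma^{-1}$ are both optimal, and the proof is constructive. For full dimensional polytopes with only integer variables we also give a high probability bound that allows arbitrary real coefficients. Finally, we show that the second split closure can have exponential expected size in fixed dimension.

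**Keywords:** Mixed-integer linear programming; Split cuts; Split closure; Lattices; Smoothed analysis

## 1 Introduction

In 1990 Cook, Kannan and Schrijver [12] proved that the split cuts of a rational Mixed Integer Linear Program (MILP) define a polyhedron, its split closure. Andersen, Cornuéjols and Li [1] later showed that it is enough to use Balas' intersection cuts [2] for the bases of the MILP. Vielma [20] indexed these cuts by a lattice of Köppe and Weismantel [17] and extracted from it an explicit finite description of the closure. His description is not minimal, and it can be exponentially long in fixed dimension.

For two related polyhedra, short descriptions are known in fixed dimension $n$. Cook, Hartmann, Kannan and McDiarmid [11] proved that the integer hull of $m$ inequalities, each of encoding length at most $L$, has $O(m^nL^{n-1})$ vertices. Bárány, Howe and Lovász [3] showed that the exponent of $L$ is optimal. Bockmayr and Eisenbrand [9] proved that the Chvátal closure has polynomial size.

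Eisenbrand asked whether the same holds for the split closure. Basu, Conforti, Di Summa and Jiang [5] proved that it does in the plane. In 2026, however, Bhardwaj and Narayanan [8] constructed tetrahedra whose split closures have exponentially many facets. They also gave a polynomial time separation algorithm in fixed dimension.

We show that no such example is stable. In fixed dimension, *every* polyhedron with a rational constraint matrix has a split closure of polynomial expected size after a random translation of inverse polynomial length (Theorem 1). The same holds under independent Gaussian noise on the right-hand side. The matrix is never perturbed. This is a smoothed bound in the sense of Spielman and Teng [19]. For pure integer programs and a uniform translation it reads $O(m^nL^{n-1})$, which is the bound of [11] for the integer hull. Integer hulls with respect to a randomly placed lattice were studied by Bárány and Matoušek [4].

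The proof groups the relevant lattice vectors into polynomially many classes, using the dyadic subdivision idea of Hayes and Larman [15] and of [11]. A class can be large only if the lattice contains vectors that are much shorter than the members of the class. The cut of such a short vector dominates the whole class, unless its right-hand side is very close to an integer. The probability that this happens for all the short vectors is at most a constant divided by the size of the class, when the translation is uniform. Each class therefore contributes a bounded number of cuts on average. Lists of multipliers that serve many right-hand sides at once were studied by Becu, Dey, Qiu and Xavier [6]. By the example of [8], a list that serves all right-hand sides cannot be short in general, so ours depends on the right-hand side.

We also determine how far the result extends. For full dimensional polytopes with only integer variables, a high probability bound holds with no rationality assumption (Theorem 2). On the other hand, the exponents of the encoding length and of the noise parameter cannot be lowered (Propositions 5 and 6), and the result fails for the second split closure (Theorem 3).

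In section 2 we fix notation and collect the facts about split cuts and lattices that we need. In section 3 we study domination between basic split cuts and define the classes. Section 4 contains the short description and the main theorem. Section 5 treats real coefficients, and section 6 contains the lower bounds.

## 2 Split Cuts

Let
$$P:=\{x\in\mathbb R^n: Ax\le b\},$$
where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ and rank $r\ge1$, and $b\in\mathbb R^m$. The first $p\geq 1$ variables are the integer variables. We regard $\mathbb Z^p$ and $\mathbb R^p$ as subsets of $\mathbb R^n$ by appending zeros. The slack vector of $x$ is $s(x):=b-Ax$.

For $y\in\mathbb R$ let $f(y):=y-\lfloor y\rfloor$, and let $\langle y\rangle$ be the distance from $y$ to the nearest integer. The operations $y^+=\max\{y,0\}$, $y^-=\max\{-y,0\}$ and $|y|$ act on vectors componentwise. A subscript on $O$ or $\Omega$ lists the parameters on which the constant depends.

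For $\pi\in\mathbb Z^p$ and $\pi_0\in\mathbb Z$ let
$$F(\pi,\pi_0):=\{x:\pi^Tx\le\pi_0\ \vee\ \pi^Tx\ge\pi_0+1\}.$$
The *split closure* of a convex set $K$ is
$$SC(K):=\bigcap_{\pi,\pi_0}\operatorname{conv}(K\cap F(\pi,\pi_0)).$$
We say that $\pi$ *cuts off* $x\in K$ if $x\notin\operatorname{conv}(K\cap F(\pi,\pi_0))$ for some $\pi_0$. The *size* of a set is the least number of linear inequalities that define it, and is infinite if the set is not a polyhedron.

**Lemma 1.** *Let $x\in P$, $\pi\in\mathbb Z^p$ and $D_x:=\{d: x+d\in P,\ x-d\in P\}$.*

1. *If $|\pi^Td|\ge1$ for some $d\in D_x$, then $\pi$ does not cut off $x$.*
2. *If $|\pi^Td|<\langle\pi^Tx\rangle$ for all $d\in D_x$, then $\pi$ cuts off $x$.*

*Proof.* Let $g=f(\pi^Tx)$. If $g=0$, then $x$ is not cut off and the hypothesis of part 2 fails. So let $g>0$. Then $x$ is not cut off if and only if it lies on a segment of $P$ joining the hyperplanes $\pi^Ty=\lfloor\pi^Tx\rfloor$ and $\pi^Ty=\lfloor\pi^Tx\rfloor+1$. Equivalently, there is a $d$ with
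$$\pi^Td\ge1,\qquad x-gd\in P,\qquad x+(1-g)d\in P. \tag{1}$$
Every $d\in D_x$ satisfies the last two conditions, which gives part 1. If $d$ satisfies (1), then $\min\{g,1-g\}\,d\in D_x$, which gives part 2. □

A *basis* is a set $B$ of $r$ linearly independent rows. We write $A_B$, $b_B$ and $s_B$ for the restrictions to these rows. The mixed integer lattice of $B$ [17, 20] is
$$\mathcal L(B):=\{\mu\in\mathbb R^B: A_B^T\mu\in\mathbb Z^p\}.$$
The map $\mu\mapsto A_B^T\mu$ is injective, so $\mathcal L(B)$ has rank at most $p$. For $\mu\in\mathcal L(B)$ let $f_\mu:=f(\mu^Tb_B)$. If $f_\mu\ne0$, the *basic split cut* of $\mu$ is
$$c(\mu)^Ts_B(x)\ge1,\qquad\text{where}\quad c(\mu):=\frac{\mu^+}{f_\mu}+\frac{\mu^-}{1-f_\mu}. \tag{2}$$
If $f_\mu=0$, then $\mu$ has no cut. Note that $c(-\mu)=c(\mu)$ and
$$|\mu|\le c(\mu)\le |\mu|/\langle\mu^Tb_B\rangle. \tag{3}$$

The following proposition is known [1, 10, 20]. We include a proof because we need it for real data.

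**Proposition 1.** *A vector $\pi\in\mathbb Z^p$ cuts off $x\in P$ if and only if $x$ violates (2) for some basis $B$ and some $\mu\in\mathcal L(B)$ with $A_B^T\mu=\pi$.*

*Proof.* Given $\mu$ with $A_B^T\mu=\pi$, put $U=(\mu^+)^Ts_B(x)$ and $V=(\mu^-)^Ts_B(x)$, so that $\pi^Tx=\mu^Tb_B-U+V$. Every point of $P\cap F(\pi,\lfloor\mu^Tb_B\rfloor)$ has $U\ge f_\mu$ or $V\ge1-f_\mu$, and hence satisfies (2). This proves sufficiency.

Suppose now that $\pi$ cuts off $x$, and let $g=f(\pi^Tx)\in(0,1)$. By (1),
$$\max\{\pi^Td:\ -s(x)/g\le Ad\le s(x)/(1-g)\}<1.$$
A basic optimal solution of the dual gives a basis $B$ and a $\mu\in\mathcal L(B)$ with $A_B^T\mu=\pi$ and $U/(1-g)+V/g<1$. Let $\theta=g+U-V=\mu^Tb_B-\lfloor\pi^Tx\rfloor$. Expanding shows that
$$gU+(1-g)V-g(1-g)=V-g(1-\theta)=U-\theta(1-g)=(1-\theta)U+\theta V-\theta(1-\theta).$$
The first expression is negative. The second and third then give $0<\theta<1$, so $\theta=f_\mu$. The fourth shows that (2) is violated. □

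We describe the noise by a density bound, as in Beier and Vöcking [7].

**Definition 1.** *A random vector $\xi\in\mathbb R^p$ is $\phi$-bounded if its coordinates are independent and each $f(\xi_j)$ has a density bounded by $\phi$.*

Necessarily $\phi\ge1$. The uniform distribution on $[0,\sigma]^p$ with $\sigma\le1$ is $\sigma^{-1}$-bounded. Independent Gaussians of standard deviation $\sigma$ are $(1+\sigma^{-1})$-bounded, because the sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum.

**Lemma 2.** *Let $\xi$ be $\phi$-bounded and let $\pi^1,\dots,\pi^q\in\mathbb Z^p$ be linearly independent. For all $\theta_j\in\mathbb R$ and $\epsilon_j>0$,*
$$\Pr\big[\langle\theta_j+\xi^T\pi^j\rangle\le\epsilon_j\ \text{ for } j=1,\dots,q\big]\le(2\phi)^q\epsilon_1\cdots\epsilon_q.$$

*Proof.* Choose $q$ coordinates on which the $\pi^j$ form a nonsingular matrix, and condition on the other coordinates of $\xi$. Modulo 1, the chosen coordinates have density at most $\phi^q$ on the torus $\mathbb R^q/\mathbb Z^q$. A nonsingular integer matrix maps the uniform distribution on this torus to itself. Hence the event has uniform measure at most $\prod_j2\epsilon_j$. □

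Let $\Lambda$ be a lattice of rank $k\ge1$ and let $\|\cdot\|$ be a norm on its span. The $j$-th *successive minimum* $\lambda_j$ is the least $\lambda$ for which $\Lambda$ contains $j$ linearly independent vectors of norm at most $\lambda$. There are always linearly independent lattice vectors of norms $\lambda_1,\dots,\lambda_k$. We use the following bound of Henk [16].

**Proposition 2.** *The number of $\nu\in\Lambda$ with $\|\nu\|\le2$ is at most $2^{k-1}\prod_{j=1}^k(1+4/\lambda_j)$.*

## 3 Basic Split Cuts

In this section and the next, $A$ is an integer matrix, and $\Delta\ge2$ is an integer that bounds the absolute values of its subdeterminants. The vector $b$ remains real. Fix a basis $B$ and let
$$C(B):=\operatorname{conv}\{c(\mu):\mu\in\mathcal L(B),\ f_\mu\ne0\}+\mathbb R^B_+.$$

We call $\mu=\alpha+\beta$ a *conformal sum* if $\alpha,\beta\in\mathcal L(B)$ and $\alpha_i\beta_i\ge0$ for all $i$. A nonzero element of $\mathcal L(B)$ is *irreducible* if it is not a conformal sum of two nonzero vectors. The irreducible elements form the Graver basis of the lattice [14]. Our first tool extends Lemma 2 of [20], which is the case $f_\beta=0$.

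**Lemma 3.** *Let $\mu=\alpha+\beta$ be a conformal sum with $f_\mu\ne0$. Then $c(\mu)$ is componentwise at least a convex combination of those of $c(\alpha)$ and $c(\beta)$ that are defined.*

*Proof.* If $f_\beta=0$, then $f_\alpha=f_\mu$ and $c(\mu)\ge c(\alpha)$. The case $f_\alpha=0$ is the same. Otherwise, after negating all three vectors if necessary, we have $f_\alpha+f_\beta=f_\mu<1$. Since $t/(1-t)$ is increasing,
$$f_\alpha c(\alpha)+f_\beta c(\beta)=\mu^++\frac{f_\alpha}{1-f_\alpha}\alpha^-+\frac{f_\beta}{1-f_\beta}\beta^-\le\mu^++\frac{f_\mu}{1-f_\mu}\mu^-=f_\mu c(\mu).\qquad\square$$

**Proposition 3.** *Every irreducible $\gamma$ satisfies $\|\gamma\|_\infty\le p\Delta$. The set $C(B)$ is a polyhedron, and each of its vertices equals $c(\gamma)$ for an irreducible $\gamma$.*

*Proof.* Intersect the subspace $\{\mu:A_B^T\mu\in\mathbb R^p\}$ with an orthant containing $\gamma$. This gives a pointed cone of dimension at most $p$. By Cramer's rule, its extreme rays are generated by integer vectors $\rho^j$ with $\|\rho^j\|_\infty\le\Delta$. These belong to $\mathcal L(B)$ because $A$ is integral. Write $\gamma$ as a nonnegative combination of at most $p$ of them. If the coefficient of $\rho^j$ exceeded 1, then $\gamma=\rho^j+(\gamma-\rho^j)$ would be a conformal sum of nonzero vectors. Hence $\|\gamma\|_\infty\le p\Delta$.

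In particular there are finitely many irreducible elements. By Lemma 3 and induction on $\|\mu\|_1$, every $c(\mu)$ is at least a convex combination of vectors $c(\gamma)$ with $\gamma$ irreducible. The remaining claims follow. □

The number of irreducible elements can be exponential in $\log\Delta$. Up to a factor of two in each coordinate, however, there are few of them.

Let $\ell:=\lceil\log_2(p\Delta^2)\rceil$. In the span of $\mathcal L(B)$ consider the linear functions
$$\mu_i\quad(i\in B),\qquad \mu_i\pm2^h\mu_j\quad(i,j\in B,\ i\neq j,\ 0\le h\le\ell).$$
A *cell* is a maximal set on which each of these functions has a constant sign in $\{-,0,+\}$. From every cell that contains a nonzero $\mu\in\mathcal L(B)$ with $\|\mu\|_\infty\le p\Delta$, choose one such $\mu$ of least $\ell_1$-norm. Let $R(B)$ be the set of chosen vectors. It does not depend on $b$.

**Lemma 4.** *We have $|R(B)|=O_p((r^2\log\Delta)^{p-1})$. For every irreducible $\gamma$ there is a $\mu\in R(B)$ with*
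$$|\mu|/2\le|\gamma|\le2|\mu|. \tag{4}$$

*Proof.* In dimension at most $p$, an arrangement of $H\ge1$ hyperplanes through the origin has $O_p(H^{p-1})$ cells. Here $H=O(r^2\ell)$, which gives the first claim.

By Proposition 3, the cell of $\gamma$ has a chosen vector $\mu$. The two vectors have the same signs. By Cramer's rule, every nonzero entry of a vector in $\mathcal L(B)$ has absolute value at least $1/\Delta$. So for $i,j$ in the common support, the ratios $|\mu_i/\mu_j|$ and $|\gamma_i/\gamma_j|$ lie in $[2^{-\ell},2^\ell]$. As the vectors share a cell, these ratios differ by a factor of at most 2.

Thus the positive numbers $t_i=\gamma_i/\mu_i$ satisfy $\max_it_i\le2\min_it_i$. We have $\max_it_i\ge1$, because $\|\gamma\|_1\ge\|\mu\|_1$. We have $\min_it_i\le1$, because otherwise $\gamma=\mu+(\gamma-\mu)$ would be a conformal sum of nonzero vectors. Hence $1/2\le t_i\le2$ for all $i$ in the support. □

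## 4 Mixed Integer Lattices and the Expected Size of the Split Closure

We now give a test that discards, all at once, the cuts represented by an element of $R(B)$. For $\mu\in R(B)$ let $\mathcal L_\mu$ be the lattice of all $\nu\in\mathcal L(B)$ whose support is contained in that of $\mu$. We equip it with the norm
$$\|\nu\|_\mu:=\max\{|\nu_i|/|\mu_i|:\mu_i\ne0\}.$$
Let $k\le p$ be its rank. Fix linearly independent $\nu^1,\dots,\nu^k\in\mathcal L_\mu$ attaining the successive minima $\lambda_1\le\dots\le\lambda_k$, and let $q$ be the number of indices $j$ with $\lambda_j<1/(2p)$. None of these objects depends on $b$.

**Definition 2.** *A vector $\mu\in R(B)$ is active for $b$ if $q<k$ and*
$$\langle b_B^T\nu^j\rangle\le2\lambda_j\qquad\text{for } j=1,\dots,q. \tag{5}$$
*We let $\mathcal L^*(B,b)$ be the union of the sets $\{\nu\in\mathcal L_\mu:\|\nu\|_\mu\le2\}$ over all active $\mu$.*

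**Proposition 4.** *For every $b\in\mathbb R^m$, the set $SC(P)$ is defined by $Ax\le b$ and the basic split cuts of the elements of $\mathcal L^*(B,b)$, where $B$ ranges over all bases.*

*Proof.* Slacks are nonnegative on $P$. So by Propositions 1 and 3, it suffices to show that $\mathcal L^*(B,b)$ contains every irreducible $\gamma$ for which $c(\gamma)$ is a vertex of $C(B)$. Take $\mu\in R(B)$ satisfying (4). Then $\gamma\in\mathcal L_\mu$ and $\|\gamma\|_\mu\le2$, so we only need to show that $\mu$ is active.

Suppose that $q=k$. Write $\gamma/2$ as a linear combination of $\nu^1,\dots,\nu^k$ and round the coefficients to the nearest integers. This gives $\alpha\in\mathcal L_\mu$ with
$$\|\alpha-\gamma/2\|_\mu\le\tfrac12(\lambda_1+\dots+\lambda_k)<\tfrac14.$$
By (4), $|\alpha_i-\gamma_i/2|<|\gamma_i|/2$ on the support of $\gamma$. So each such $\alpha_i$ lies strictly between $0$ and $\gamma_i$, which contradicts irreducibility. Hence $q<k$.

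Suppose next that (5) fails for some $j$. By (3) and (4), for all $i$ in the support of $\mu$,
$$c(\nu^j)_i\le\frac{\lambda_j|\mu_i|}{\langle b_B^T\nu^j\rangle}<\frac{|\mu_i|}2\le|\gamma_i|\le c(\gamma)_i.$$
Both vectors vanish outside this support. Thus $c(\gamma)$ is the sum of a point of $C(B)$ and a nonzero nonnegative vector, so it is not a vertex. □

We can now prove the main result.

**Theorem 1.** *Let $P=\{x\in\mathbb R^n:Ax\le b\}$ have $p$ integer variables, where $b$ is real and $A\in\mathbb Z^{m\times n}$ has rank $r\ge 1$ and subdeterminants bounded in absolute value by $\Delta\ge2$. If $\xi$ is $\phi$-bounded, then*
$$\mathbb E\big[\operatorname{size}SC(P+\xi)\big]\le m+O_p\!\left(\binom mr\big(\phi\,r^2\log\Delta\big)^{p-1}\right).$$

*Proof.* The polyhedron $P+\xi$ has right-hand side $b+A\xi$. Fix a basis $B$ and a vector $\mu\in R(B)$ with $q<k$, since no other $\mu$ can be active. Then $q\le p-1$.

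The vectors $\pi^j=A_B^T\nu^j\in\mathbb Z^p$ are linearly independent, and
$$(b+A\xi)_B^T\nu^j=b_B^T\nu^j+\xi^T\pi^j.$$
Lemma 2 therefore gives
$$\Pr[\mu\text{ is active for }b+A\xi]\le(4\phi)^q\lambda_1\cdots\lambda_q. \tag{6}$$
We have $1+4/\lambda_j\le5/\lambda_j$ for $j\le q$, and $1+4/\lambda_j\le1+8p$ for $j>q$. So Proposition 2 gives
$$|\{\nu\in\mathcal L_\mu:\|\nu\|_\mu\le2\}|=O_p\!\left(\frac1{\lambda_1\cdots\lambda_q}\right). \tag{7}$$
The product of (6) and (7) is $O_p(\phi^{p-1})$. Summing over $R(B)$ and using Lemma 4, we obtain
$$\mathbb E\,|\mathcal L^*(B,b+A\xi)|=O_p\big((\phi\,r^2\log\Delta)^{p-1}\big). \tag{8}$$
There are at most $\binom mr$ bases, so the theorem follows from Proposition 4. □

By Hadamard's inequality, we can choose $\Delta$ so that $\log\Delta$ is polynomial in the encoding length of $A$. The bound is then polynomial in this length and in $\phi$ when $n$ is fixed. It is also polynomial when only $p$ and $m-r$ are fixed. This second case includes the $p$-row relaxations $x=y+Rs$, $s\ge0$, $x\in\mathbb Z^p$, with rational $R$ and any number of continuous variables.

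Since $b$ is arbitrary in Theorem 1, independent noise on the constraints is also covered.

**Corollary 1.** *Let $A$ and $b$ be as in Theorem 1. Add to each $b_i$ an independent centered Gaussian of standard deviation $\sigma\|a_i\|_2$, where $\sigma>0$. Then the expected size of the split closure satisfies the bound of Theorem 1 with $\phi=1+\sqrt m/\sigma$.*

*Proof.* Let $A_I$ consist of the first $p$ columns of $A$. By Cauchy–Schwarz, $\|A_I^Ty\|_2^2\le m\sum_iy_i^2\|a_i\|_2^2$ for all $y$. Hence
$$\sigma^2\operatorname{diag}(\|a_i\|_2^2)-(\sigma^2/m)A_IA_I^T$$
is positive semidefinite. The perturbed right-hand side is therefore distributed as $b'+A\xi$, where $\xi\in\mathbb R^p$ has independent Gaussian coordinates of standard deviation $\sigma/\sqrt m$ and $b'$ is independent of $\xi$. Condition on $b'$ and apply Theorem 1. □

The description can be computed, and few random bits are needed.

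**Corollary 2.** *Fix $p$, and let $P$ be as in Theorem 1 with $b$ rational. Let $\xi\in[0,1]^p$ be $\phi$-bounded, and obtain $\tilde\xi$ by rounding each coordinate down to a multiple of $1/(p^2r\Delta^2)$. Then a system of inequalities defining $SC(P+\tilde\xi)$ can be computed in expected time polynomial in $\binom mr$, $\phi$, $\log\Delta$ and the encoding length of $(A,b)$.*

*Proof.* In the proof of Theorem 1 we have $\|\nu^j\|_\infty\le p\Delta\lambda_j$, and hence $\|\pi^j\|_1\le p^2r\Delta^2\lambda_j$. So rounding changes $\xi^T\pi^j$ by at most $\lambda_j$. Thus (6) holds for $\tilde\xi$ with $6\phi$ in place of $4\phi$, and (8) holds for $\tilde\xi$ as well.

For each $B$ we compute a basis of $\mathcal L(B)$ by the Hermite normal form and then work in at most $p$ coordinates. The cells can be listed in polynomial time. Each element of $R(B)$ is the solution of an integer program in these coordinates, since the $\ell_1$-norm is linear on a cell. Each $\nu^j$ minimizes a polyhedral norm over the lattice points outside the span of $\nu^1,\dots,\nu^{j-1}$, and these are the lattice points of at most $2p$ halfspaces. Lenstra's algorithm [18] solves all these problems in polynomial time. We then check (5). For each active $\mu$, repeated use of the same algorithm lists the set in (7) in lexicographic order, in polynomial time per element. □

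## 5 Polytopes with Real Coefficients

For polytopes with only integer variables, the encoding length can be replaced by the logarithm of the volume. As in the work of Dadush, Dey and Vielma [13] on strictly convex bodies, we treat the points near the boundary separately from the others.

**Theorem 2.** *Let $p=n$, and let $P$ be a full dimensional polytope with $m$ facets, volume $V$ and arbitrary real coefficients. Let $\xi$ be $\phi$-bounded and let $0<\delta<1$. With probability at least $1-\delta$,*
$$\operatorname{size}SC(P+\xi)=O_n\!\left(\frac{\phi^nm^{2n}}\delta\,\log^n\!\Big(2+\frac{\phi^nmV}{\delta}\Big)\right).$$
*In particular, almost every translate of $P$ has a polytope as its split closure.*

*Proof.* We construct a set $\Pi\subseteq\mathbb Z^n$ such that every point of $(P+\xi)\setminus SC(P+\xi)$ is cut off by an element of $\Pi$. By Proposition 1, the size of the closure is then at most $m+\binom mn|\Pi|$. Scale the inequalities so that each slack $s_i$ has maximum 1 on $P$. Let $\eta=2^{-h}$, where $h\ge1$ is an integer chosen below.

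*Points near the boundary.* Consider the cap $K_i=\{x\in P:s_i(x)\le\eta\}$. Shrinking $P$ by the factor $1-\eta$ towards a point with $s_i=1$ gives a subset of $\{x\in P:s_i(x)\ge\eta\}$. Hence $\operatorname{vol}K_i\le n\eta V$.

The width $\pi\mapsto\max_{x,x'\in K_i}\pi^T(x-x')$ is a norm. By John's ellipsoid theorem, its unit ball has volume $\Omega_n(1/\operatorname{vol}K_i)$. Let linearly independent $\pi^1,\dots,\pi^n\in\mathbb Z^n$ attain its successive minima $\lambda_j$. Minkowski's second theorem bounds $\lambda_1\cdots\lambda_n$ by $2^n$ divided by the volume of the unit ball. So $\lambda_1\cdots\lambda_n=O_n(\eta V)$.

Fix $y\in K_i$. If $\langle(y+\xi)^T\pi^j\rangle>\lambda_j$ for some $j$, then $K_i+\xi$ is disjoint from $F(\pi^j,\pi_0)$ for some $\pi_0$. Since $P\setminus K_i$ is convex, $\pi^j$ then cuts off all of $K_i+\xi$, and we put it in $\Pi$. By Lemma 2, the probability that there is no such $j$ is $O_n(\phi^n\eta V)$. We can therefore choose
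$$h=O_n\big(\log(2+\phi^nmV/\delta)\big)$$
so that all $m$ caps are cut off in this way with probability at least $1-\delta/2$.

*The remaining points.* The hyperplanes $s_i=2^{-t}$, for $1\le t\le h$, divide $P\setminus\bigcup_iK_i$ into $O_n((mh)^n)$ pieces. On each piece $Z$, every slack varies by a factor of at most 2. Fix $y\in Z$. Since $D_x=\{d:|Ad|\le s(x)\}$, every $x\in Z$ satisfies
$$x-y\in D_y,\qquad\tfrac12D_y\subseteq D_x\subseteq2D_y. \tag{9}$$
Now let linearly independent $\pi^j\in\mathbb Z^n$ attain the successive minima $\lambda_j$ of the norm $\|\pi\|=\max_{d\in D_y}\pi^Td$.

Suppose that $\langle(y+\xi)^T\pi^j\rangle>3\lambda_j$ for some $j$. By (9), $\langle(x+\xi)^T\pi^j\rangle>2\lambda_j$ for all $x\in Z$. By (9) and part 2 of Lemma 1, $\pi^j$ then cuts off all of $Z+\xi$, and we put it in $\Pi$. If there is no such $j$, we put in $\Pi$ all $\pi\in\mathbb Z^n$ with $\|\pi\|\le2$. By (9) and part 1 of Lemma 1, no other vector cuts off a point of $Z+\xi$.

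Let $q$ be the number of indices $j$ with $\lambda_j<1$. By Lemma 2, the second case has probability at most $(6\phi)^q\lambda_1\cdots\lambda_q$. By Proposition 2, it adds $O_n(1/(\lambda_1\cdots\lambda_q))$ vectors. So each piece adds $O_n(\phi^n)$ vectors in expectation. By Markov's inequality, all the pieces together add $O_n(\phi^n(mh)^n/\delta)$ vectors with probability at least $1-\delta/2$.

This proves the bound. The last claim follows by taking $\xi$ uniform on $[0,1]^n$ and letting $\delta$ tend to zero. □

## 6 Lower Bounds

We first show that the exponent of $\log\Delta$ in Theorem 1 is optimal. The use of a totally real number field follows [3].

**Proposition 5.** *For every $p\ge2$ there are nonsingular matrices $A\in\mathbb Z^{p\times p}$, whose largest absolute subdeterminant $\Delta$ is arbitrarily large, with the following property. If $P=\{x\in\mathbb R^p:Ax\le0\}$ and $\xi$ is uniform on $[0,1]^p$, then*
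$$\mathbb E\big[\operatorname{size}SC(P+\xi)\big]=\Omega_p(\log^{p-1}\Delta).$$

*Proof.* Fix a totally real number field of degree $p$. Let the columns of $M\in\mathbb R^{p\times p}$ be the images of an integral basis under the $p$ real embeddings. Then $M$ is nonsingular. The norm of a nonzero algebraic integer is a nonzero integer, so
$$\prod_i|(M\pi)_i|\ge1\qquad\text{for all }\pi\in\mathbb Z^p\setminus\{0\}. \tag{10}$$
All constants below depend only on $M$. For a large integer $h$, obtain $A$ by rounding the entries of $2^{3h}M^{-T}$ to integers. Then $\log\Delta=\Theta(h)$ and $2^{3h}A^{-T}=M+O(2^{-3h})$. There is one basis $B$, and $\mathcal L(B)=A^{-T}\mathbb Z^p$.

Let $T$ be the set of $t\in\mathbb Z^p$ with $\sum_it_i=0$ and $\|t\|_\infty\le h$. Then $|T|=\Theta(h^{p-1})$. For $t\in T$ put
$$s^t_i=2^{3h+t_i},\qquad N_t(\pi)=\sum_i2^{t_i}|(M\pi)_i|.$$
For $\mu=A^{-T}\pi$, the numbers $|\mu|^Ts^t$ and $N_t(\pi)$ differ by $O(2^{-2h}\|\pi\|_1)$, while $N_t(\pi)=\Omega(2^{-h}\|\pi\|_1)$. For large $h$ they are therefore within a factor 2 of each other.

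The unit ball of $N_t$ has a volume independent of $t$. So Minkowski's first theorem gives a constant $\kappa$ and nonzero vectors $\pi^t\in\mathbb Z^p$ with $N_t(\pi^t)\le\kappa$. Call $t$ *good* if $\langle\xi^T\pi^t\rangle\ge1/4$. This has probability $1/2$.

Form $C(B)$ for the right-hand side $A\xi$, and write each vertex in one fixed way as $c(A^{-T}\pi)$. If $t$ is good, then by (3) the minimum of $c^Ts^t$ over $c\in C(B)$ is at most $8\kappa$. It is attained at a vertex, whose vector $\pi$ satisfies $N_t(\pi)\le16\kappa$, again by (3). Together with (10), this gives
$$(16\kappa)^{1-p}\le2^{t_i}|(M\pi)_i|\le16\kappa\qquad\text{for all }i.$$
So each vertex serves only $O(1)$ good vectors $t$, and the expected number of vertices is $\Omega(h^{p-1})$.

Finally, each vertex is the unique minimizer of $c^Ts$ over $C(B)$ for some $s>0$, which we can scale so that the minimum is 1. At the point with slack vector $s$, the cut of this vertex is tight, while the original inequalities and the cuts of all other vertices are strict. Hence the vertices define distinct facets of $SC(P+\xi)$. □

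The exponent of $\phi$ is also optimal, and Theorem 1 cannot be iterated.

**Proposition 6.** *For all integers $p\ge2$ and $N\ge1$ there is a rational polyhedron $P\subseteq\mathbb R^{5p-4}$, with $p$ integer variables and encoding length $O_p(\log 2N)$, with the following property. If $\phi=8(p-1)N$ and $\xi$ is uniform on $[0,1/\phi]^p$, then almost surely $\operatorname{size}SC(P+\xi)=\Omega_p(\phi^{p-1})$.*

**Theorem 3.** *For every integer $N\ge2$ there is a rational polyhedron $P\subseteq\mathbb R^{24}$, with 20 integer variables and encoding length $O(\log N)$, with the following property. If $\xi$ is uniform on $[0,1]^{20}$, then $\operatorname{size}SC(SC(P+\xi))\ge N/4$ with probability at least $1/18$.*

Both proofs use one family of cones. As in the example of [8], many of their split cuts are tangent to a parabola. Let $p\ge2$ and $k=p-1$. For a real number $N\ge1$ and $y\in\mathbb R^p$, let $G(N,y)$ be the set of $(x,u)\in\mathbb R^p\times\mathbb R^{4k}_+$ with
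$$\begin{aligned}x_1&=y_1+\sum_{j=2}^p(-u_{j1}-u_{j2}+u_{j3}+u_{j4}),\\ x_j&=y_j+(u_{j1}-u_{j2}+u_{j3}-u_{j4})/N\qquad(j=2,\dots,p).\end{aligned} \tag{11}$$
Let $z(\alpha,\beta)$ be the solution of (11) with $u_{j1}=u_{j2}=\alpha/(2k)$ and $u_{j3}=u_{j4}=\beta/(2k)$ for all $j$. It has $x_1=y_1-\alpha+\beta$ and $x_j=y_j$ for $j\ge2$.

**Lemma 5.** *Let $K\subseteq G(N,y)$ be convex. Let $\Theta\subseteq(0,1)$ be a set of numbers of the form $f(\pi^Ty)$, where $\pi\in\mathbb Z^p$, $\pi_1=1$ and $\|\pi\|_\infty\le N$. Suppose that for each $\theta\in\Theta$, with $\alpha=\theta^2$ and $\beta=(1-\theta)^2$,*

1. *$z(\alpha',0)\in K$ for all $\alpha'\ge\alpha$, and $z(0,\beta')\in K$ for all $\beta'\ge\beta$;*
2. *$z(\alpha,\beta)$ is a convex combination of points of $K$ at which $x_2,\dots,x_p$ are integers.*

*Then the planar set $S=\{(\alpha,\beta):z(\alpha,\beta)\in SC(K)\}$ has size at least $|\Theta|/2$.*

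*Proof.* Let $\theta=f(\pi^Ty)\in\Theta$ and $\tau_j=\pi_j/N\in[-1,1]$. On $K$ we have $\pi^Tx=\pi^Ty-U+V$, where
$$U=\sum_{j\ge2}\big((1-\tau_j)u_{j1}+(1+\tau_j)u_{j2}\big)\ge0,\qquad V=\sum_{j\ge2}\big((1+\tau_j)u_{j3}+(1-\tau_j)u_{j4}\big)\ge0.$$
As in Proposition 1, $U/\theta+V/(1-\theta)\ge1$ is a split cut. At $z(\alpha,\beta)$ we have $U=\alpha$ and $V=\beta$. So all points of $S$ satisfy
$$\alpha/\theta+\beta/(1-\theta)\ge1. \tag{12}$$

Now let $\alpha=\theta^2$ and $\beta=(1-\theta)^2$. We show that $z(\alpha,\beta)\in\operatorname{conv}(K\cap F(\pi',\pi_0'))$ for all $\pi'$ and $\pi'_0$. If $\pi'_1=0$, this follows from condition 2. Otherwise there is an open interval $I$ of length at most 1 such that $z(\alpha',\beta')\in F(\pi',\pi'_0)$ if and only if $\beta'-\alpha'\notin I$. For $0<t<1$ we have
$$z(\alpha,\beta)=t\,z\Big(\frac\alpha t,0\Big)+(1-t)\,z\Big(0,\frac\beta{1-t}\Big),\qquad\frac\alpha t+\frac\beta{1-t}\ge(\sqrt\alpha+\sqrt\beta)^2=1.$$
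The sets $\{t:-\alpha/t\le\inf I\}$ and $\{t:\beta/(1-t)\ge\sup I\}$ are nonempty and closed in $(0,1)$. By the last inequality they cover $(0,1)$, so they intersect. For a common $t$, both endpoints above lie in $F(\pi',\pi'_0)$, and they lie in $K$ by condition 1.

Thus $(\theta^2,(1-\theta)^2)\in S$. It satisfies (12) with equality, so it is a boundary point of $S$. These $|\Theta|$ points lie on a parabola, so a line contains at most two of them. In any finite system defining $S$, each of them must lie on the line of one of the inequalities. □

*Proof of Proposition 6.* Let $P=G(N,0)$ and $K=P+\xi=G(N,\xi)$. Almost surely, the $(2N+1)^k$ numbers $f(\pi^T\xi)$ with $\pi_1=1$ and $\|\pi\|_\infty\le N$ are distinct and nonzero. Let $\Theta$ be the set of these numbers.

Condition 1 of Lemma 5 is clear. For condition 2, note that $\max\{\alpha,\beta\}\ge1/4$. If $\alpha\ge1/4$, then $u_{j1}\ge1/(8k)\ge N\xi_j$ for every $j\ge2$. So we can decrease $u_{j1}$ until $x_j=0$, or increase it until $x_j=1$. Doing this independently for each $j$ gives the vertices of a box in $K$ that contains $z(\alpha,\beta)$. If $\beta\ge1/4$ we use $u_{j3}$ instead.

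The map $z$ is affine, so Lemma 5 gives $\operatorname{size}SC(K)\ge\operatorname{size}S\ge(2N+1)^{p-1}/2$. □

In the next proof, the first round of cuts undoes the random translation of $x_2$. This lets the second round act on a cone of the form $G(N',y)$ with $y_2$ small. The variables $w$ keep the first round from cutting off the points that we need.

*Proof of Theorem 3.* The integer variables are $x_1,x_2,w_1,\dots,w_{18}$, and the continuous variables are $u_1,\dots,u_4$. Put
$$v(u)=(1/18+u_1-u_2+u_3-u_4)/N,$$
and define $P$ by
$$u\ge0,\quad w\le0,\quad v(u)\ge0,\quad x_2\le v(u),\quad x_1=-u_1-u_2+u_3+u_4-\tfrac19\sum_jw_j.$$
Write $\xi=(\xi_1,\xi_2,\eta_1,\dots,\eta_{18})$ and $y_1=\xi_1+\frac19\sum_j\eta_j$. Then $P+\xi$ is defined by
$$u\ge0,\quad w\le\eta,\quad v(u)\ge0,\quad x_2\le\xi_2+v(u),\quad x_1=y_1-u_1-u_2+u_3+u_4-\tfrac19\sum_jw_j.$$
With probability $\frac12\cdot\frac12\cdot\frac29=\frac1{18}$, we have $\xi\in(0,1)^{20}$ and
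$$\sum_j\eta_j\ge9,\qquad\xi_2\le\tfrac12,\qquad\tfrac7{18}\le f(y_1)\le\tfrac{11}{18}. \tag{13}$$
We assume this from now on, and let $Q=SC(P+\xi)$.

The inequalities $w_j\le0$ are split cuts for $P+\xi$. So is $(1-\xi_2)x_2\le v(u)$, by the disjunction $x_2\le0\vee x_2\ge1$. Let $K$ be the face of $Q$ on which all these cuts are tight. Put
$$N'=(1-\xi_2)N\ge N/2,\qquad y_2=1/(18N').$$
We identify $G=G(N',(y_1,y_2))$ with its copy in the subspace $w=0$. Then $K=Q\cap G$, and every point of $G$ with $0\le x_2\le1$ belongs to $P+\xi$.

We claim that such a point belongs to $K$ if it has the following two properties.

(a) It is a convex combination of points of $G$ with $x_2\in\{0,1\}$.

(b) It satisfies $\min\{u_1,u_2\}\ge1/18$ or $\min\{u_3,u_4\}\ge1/18$.

To see this, let $\pi\in\mathbb Z^{20}$ have coefficient $\pi_1$ on $x_1$ and coefficients $\omega_j$ on the $w_j$. There are three cases.

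- If $\pi_1=0$, then the point is not cut off, by (a).
- If $\pi_1$ is a nonzero multiple of 9, let $d$ increase both variables of the pair in (b) by $1/18$, and change $x_1$ by the corresponding $\pm1/9$. This leaves $v(u)$ unchanged, and $|\pi^Td|\ge1$.
- If $\pi_1$ is not a multiple of 9, let $d$ change each $w_j$ by $\eta_j\operatorname{sign}(\omega_j-\pi_1/9)$, with the corresponding change in $x_1$. By (13), $\pi^Td=\sum_j|\omega_j-\pi_1/9|\,\eta_j\ge1$.

In the last two cases the point stays in $P+\xi$ when we add or subtract $d$. So it is not cut off, by part 1 of Lemma 1. This proves the claim.

If $\alpha\ge1/9$ and $\beta\ge0$, we can decrease the coordinate $u_1$ of $z(\alpha,\beta)$ by $1/18$, or increase it by $N'-1/18$. This gives two points of $G$, with $x_2=0$ and $x_2=1$. So $z(\alpha,\beta)$ satisfies (a) and (b), and it belongs to $K$. The same holds, using $u_3$, if $\beta\ge1/9$ and $\alpha\ge0$. If both $\alpha$ and $\beta$ are at least $1/9$, then the two points obtained by changing $u_1$ also satisfy (a) and (b), so they belong to $K$. Hence both conditions of Lemma 5 hold for every $\theta\in[1/3,2/3]$.

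By (13), the numbers $f(y_1+ty_2)$ with $t\in\mathbb Z$ and $|t|\le N'$ are distinct and lie in $[1/3,2/3]$. There are at least $N/2$ of them. So the set $S$ of Lemma 5 has size at least $N/4$.

Finally, $SC(Q)\cap K=SC(K)$, because a convex combination of points of $Q$ that lies in the face $K$ uses only points of $K$. Every point $z(\alpha,\beta)$ of $Q$ lies in $K$. Thus $S$ is the preimage of $SC(Q)$ under the affine map $z$, and $\operatorname{size}SC(Q)\ge N/4$. □
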